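# Breakdown points of the $L_1$ estimator in complete factorial designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** For fixed designs in general, M-estimators with convex score function can fall far short of the highest possible breakdown point. We show that this does not happen for complete, equally replicated factorial designs whose factors have at least three levels, whatever the number of factors and whatever the hierarchical model of interactions. There the $L_1$ and Huber estimators attain at least a quarter of the highest breakdown point possible for regression equivariant estimators. If every factor has at least 100 levels, they attain it exactly. Two-level factors behave differently: with all interactions up to order $d$, the highest breakdown point is $2^{-d-1}$, while that of the $L_1$ estimator, in the worst case over the number of factors, is $e^{-d+o(d)}$. The proofs rest on a sharp, dimension-free comparison of the $L_p$ and $L_1$ norms of the functions in a hierarchical model.

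**AMS subject classification:** Primary 62F35, 62J10; secondary 62K15, 60E15.

**Key words and phrases:** Analysis of variance, breakdown point, factorial design, $L_1$ estimator, M-estimator, moment comparison.

## 1 Introduction

Let $y=X\beta+\varepsilon$ be a linear model with $N$ observations and a fixed design matrix $X$ of full column rank. The *breakdown point* $\varepsilon^*(\hat\beta,y,X)$ is the smallest fraction of the responses whose replacement can make the estimate arbitrarily large. For an estimator defined by minimization, all minimizers are taken into account. Write $\Delta(X)$ for the least number of nonzero entries of $X\beta$ over $\beta\ne0$. Müller (1995) proved that every regression equivariant estimator satisfies

$$\varepsilon^*(\hat\beta,y,X)\le \frac1N\left\lceil\frac{\Delta(X)}2\right\rceil. \tag{1}$$

An M-estimator minimizes the sum of a score function $\varphi$ over the residuals. We call it *regular* if

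- $\varphi$ is absolutely continuous, even, nonnegative, unbounded, and nondecreasing on $[0,\infty)$;
- $\varphi(s+t)-\varphi(s)-\varphi(t)$ is bounded above for $s,t\ge0$;
- $\varphi$ varies regularly with an exponent $r\in[0,1]$.

The $L_1$, Huber and logistic estimators are regular with $r=1$, and the Cauchy estimator is regular with $r=0$. With $0^0=0$, put

$$\mathcal M(X,r)=\min\Big\{|E|:\ \sum_{j\in E}|(X\beta)_j|^r\ge\sum_{j\notin E}|(X\beta)_j|^r\text{ for some }\beta\ne0\Big\}.$$

Mizera and Müller (1999) showed that a regular M-estimator satisfies, for all $y$,

$$\mathcal M(X,1)\le\mathcal M(X,r)\le N\varepsilon^*(\hat\beta,y,X)\le\mathcal M(X,0)=\lceil\Delta(X)/2\rceil, \tag{2}$$

and that the breakdown point of the $L_1$ estimator equals $\mathcal M(X,1)/N$. The quantity $\mathcal M(X,1)$ goes back to He et al. (1990) and Ellis and Morgenthaler (1992).

Thus (1) is attained when $r=0$, but at the price of a nonconvex minimization. For quantitative regressors, convexity has a real cost. In straight-line regression with distinct design points, (1) is about $1/2$, while the $L_1$ estimator cannot do better than about $1/4$. For Gaussian designs of high dimension, its threshold is about $0.239$ (Dwork, McSherry and Talwar, 2007).

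Much less seems to be known about qualitative factors, although they are a principal reason for regarding the design as fixed. The $L_1$ estimator attains (1) in saturated models (Mizera and Müller, 1999) and in the additive two-way table (Hubert, 1997; see also Terbeck and Davies, 1998). For many factors with $n\ge3$ levels and interactions up to order $d$, the bound (1) is about $\frac12n^{-d}$. Hypercontractivity (O'Donnell, 2014, Chapter 10) guarantees the $L_1$ estimator only $\frac14(n-1)^{-dn/(n-2)}$. This is exponentially smaller: for three levels it is of order $8^{-d}$ rather than $3^{-d}$.

We close this gap for complete, equally replicated factorial designs. From three levels on, convexity costs at most an absolute constant factor, and from 100 levels on it costs nothing. For two levels the cost can be exponential in $d$, and we determine the rate.

The main tool is a sharp moment inequality, which we prove by embedding a dual vector in a bounded holomorphic family. This device is in the spirit of complex interpolation for families of spaces (Coifman et al., 1982). Complex analysis was applied to moment comparison on the discrete cube by Ivanisvili and Tkocz (2019) and Eskenazis and Ivanisvili (2020), through complex hypercontractivity. Our family depends nonlinearly on the dual vector, and no hypercontractive estimate is used.

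Section 2 states the main theorem and the moment inequality. Section 3 explains the role of the number of levels, and Section 4 treats two-level factors. Section 5 gives consequences for incomplete tables and for the estimation error. Proofs are in Section 6, except for some elementary inequalities verified in the Appendix.

## 2 The main result

Consider $k$ factors with sets of levels $\Omega_1,\dots,\Omega_k$, of sizes $n_i\ge2$. For $A\subseteq\{1,\dots,k\}$, put $\Omega_A=\prod_{i\in A}\Omega_i$ and $n_A=|\Omega_A|$. Let $\Omega$ be the full product and $n=\min_i n_i$. In a *complete factorial design*, each $x\in\Omega$ is observed the same number $\ell\ge1$ of times, so that $N=\ell|\Omega|$.

A *hierarchical model* is specified by a nonempty family $\mathcal F$ of sets of factors. Its response functions are

$$f(x)=\sum_{F\in\mathcal F}f_F(x_F), \tag{3}$$

with arbitrary $f_F:\Omega_F\to\mathbb R$. Let $X$ be any design matrix of full column rank for this model, and set

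$$D=\max_{F\in\mathcal F}n_F .$$

**Proposition 1.** *For a complete factorial design and a hierarchical model, $\Delta(X)=N/D$.*

This is a standard fact of the Schwartz–Zippel type. It shows that the bound (1) is $1/(2D)$, up to rounding.

**Theorem 1.** *Consider a complete factorial design with any number of factors, any hierarchical model, and any regular M-estimator $\hat\beta$. The following hold for all $y$.*

*(a) If $n\ge100$, then $\mathcal M(X,r)=\lceil N/(2D)\rceil$ for all $r\in[0,1]$, and $\hat\beta$ attains the bound (1).*

*(b) If $n\ge4$, then $\varepsilon^*(\hat\beta,y,X)\ge2^{-1/(n-3)}\cdot\dfrac1{2D}$.*

*(c) If $n=3$, then $\varepsilon^*(\hat\beta,y,X)\ge\dfrac14\cdot\dfrac1{2D}$.*

The theorem rests on the following inequality, in which "ave" denotes the average over $\Omega$.

**Theorem 2.** *Suppose that $n\ge4$ and $1\le p\le n-2$, or that $n=3$ and $1\le p\le3/2$. Then every $f$ of the form (3) satisfies*

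$$(\operatorname{ave}|f|^p)^{1/p}\le D^{1-1/p}\operatorname{ave}|f|. \tag{4}$$

*Equality holds for the indicator of $\{x:x_F=u\}$, where $F\in\mathcal F$, $n_F=D$ and $u\in\Omega_F$.*

Proposition 1 says that the support of a nonzero $f$ fills at least a fraction $1/D$ of the table. Theorem 2 gives the same bound for the effective support, measured by the ratio of two norms.

## 3 Discussion of the conditions on the levels

Throughout, $1/p+1/q=1$. The numbers of levels enter Theorem 2 only through a condition on each factor separately. Given $q>1$, call $a\in(0,1)$ *admissible for $m$ levels* if all $w_1,\dots,w_m\ge0$ with $\sum_jw_j^q=ma^q$ satisfy

$$\max_jw_j\le1\qquad\text{and}\qquad\sum_{j=1}^m\frac{w_j-a}{1-aw_j}\le0. \tag{5}$$

**Proposition 2.** *If $a_i$ is admissible for $n_i$ levels, $i=1,\dots,k$, then every $f$ of the form (3) satisfies*

$$(\operatorname{ave}|f|^p)^{1/p}\le\Big(\max_{F\in\mathcal F}\prod_{i\in F}a_i^{-1}\Big)\operatorname{ave}|f|.$$

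**Proposition 3.** *The following numbers are admissible for $m$ levels:*

*(a) $a=m^{-1/q}$, if $p\ge2$ is an integer and $m\ge p+2$;*

*(b) $a=m^{-1/3}$, if $q=3$ and $m\ge3$;*

*(c) $a=(2p-1)^{-1/2}$, if $m=2$ and $p>1$.*

The constant 100 in Theorem 1(a) comes from a separate stability argument and has not been optimized. We do not know whether (1) is always attained when $3\le n\le99$.

For $n=2$ it is not. In the unreplicated $2^5$ design with main effects only, take $f=1+x_1+\dots+x_5$ with $x_i=\pm1$. The seven largest values of $|f|$ add up to 30, and all 32 values add up to 60. Hence $\mathcal M(X,1)\le7<8=\mathcal M(X,0)$.

## 4 Special case: two levels

For $k>d$, let $X_{k,d}$ be the design matrix of the unreplicated $2^k$ design, with $\mathcal F$ consisting of all sets of $d$ factors. The response functions are the polynomials of degree at most $d$ on $\{-1,1\}^k$, and the bound (1) equals $2^{-d-1}$.

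**Theorem 3.** *(a) For every real polynomial $f$ of degree at most $d$ on $\{-1,1\}^k$ and every $p\ge1$,*

$$(\operatorname{ave}|f|^p)^{1/p}\le(2p-1)^{d/2}\operatorname{ave}|f|.$$

*(b) As $d\to\infty$, the breakdown points of the $L_1$ estimator satisfy*

$$\inf_{k>d}\ 2^{-k}\mathcal M(X_{k,d},1)=e^{-d+o(d)}.$$

Thus, for two-level factors, a slowly varying score function can be better than the $L_1$ estimator by a factor $(e/2)^{d+o(d)}$.

For $p=2$, part (a) has the constant $(\sqrt3)^d$. The classical constant is $e^d$, and the best earlier one known to us is $2.69076^d$ (Eskenazis and Ivanisvili, 2020). For homogeneous polynomials, Ivanisvili and Tkocz (2019) obtained $e^{d/2}$.

The base $\sqrt{2p-1}$ cannot be lowered. For $p>1$, the Hermite polynomials satisfy $\|H_m\|_{2p}/\|H_m\|_2=(2p-1)^{m/2+o(m)}$ in the Gaussian norms (Larsson-Cohn, 2002). It therefore suffices to take $f=H_m(k^{-1/2}\sum_i x_i)^2$ and let $k\to\infty$.

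## 5 Applications

Theorem 1(b) is informative for ordinary numbers of levels. The $L_1$ and Huber estimators reach at least 50% of $1/(2D)$ with four levels, 70% with five, and 90% with ten. These figures hold for any number of factors and any order of interaction.

Part (a) carries over to tables with missing observations.

**Proposition 4.** *Let $n\ge100$, and let $X'$ arise from $X$ by deleting any $z<N/D$ observations. Then $\mathcal M(X',1)\ge(N/D-z)/2$.*

Theorem 2 also bounds the error below the breakdown point, by a familiar argument (compare Flores, 2015).

**Proposition 5.** *Let $n$ and $p>1$ be as in Theorem 2. Let $E$ be a set of at most $\theta N/D$ observations, where $\theta^{1/q}<1/2$. Then every $L_1$ estimate $\hat\beta_1$ satisfies*

$$\|X(\hat\beta_1-\beta)\|_1\le\frac{2}{1-2\theta^{1/q}}\sum_{j\notin E}|\varepsilon_j|.$$

## 6 Proofs

All norms in this section refer to counting measure. A *subtable* is a subset of $\Omega$ obtained by fixing the levels of some factors and leaving the others free. For real $\Delta>0$, let $V(\Delta)$ be the span of the indicators of the subtables with at least $\Delta$ points. Every function (3) lies in $V(|\Omega|/D)$. Conversely, $V(\Delta)$ is either zero or a hierarchical model with $D\le|\Omega|/\Delta$. We use the same notation on the products $\Omega_A$.

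For $u\in\Omega_A$, let $f_u=f(u,\cdot)$ be the section of $f$ on $\Omega_{A^c}$. Sections $E_u$ of sets are defined likewise. If $f\in V(\Delta)$ and $A\neq\emptyset$, then

$$f_u\in V(\Delta/n_A),\qquad f_u-f_{u'}\in V\big(\Delta\min_{i\in A}n_i/n_A\big). \tag{6}$$

It suffices to check this for the indicator of a subtable. If all factors in $A$ are free, its sections coincide and have at least $\Delta/n_A$ points. Otherwise each nonempty section has at least $\Delta\min_{i\in A}n_i/n_A$ points.

**Proof of Proposition 1.** The indicator in Theorem 2 gives $\Delta(X)\le N/D$. Conversely, we show by induction on $k$ that a nonzero $f\in V(\Delta)$ has at least $\Delta$ nonzero values. The case $k=0$ is trivial. Apply (6) with $A=\{1\}$. If all $n_1$ sections are nonzero, each has at least $\Delta/n_1$ nonzero values. If one section vanishes, all the others lie in $V(\Delta)$. □

The proof of Proposition 2 needs two lemmas.

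**Lemma 1.** *Let $0<a<1$, and let $w_1,\dots,w_m\ge0$ satisfy (5). There is an $m\times m$ matrix $M(\zeta)$, holomorphic near the closed unit disc, such that*

*(i) $M(a)=\operatorname{diag}(w_1,\dots,w_m)$;*

*(ii) every column of $M(0)$ sums to zero;*

*(iii) $\sum_l|M_{jl}(\zeta)|\le1$ for all $j$ and all $|\zeta|=1$.*

*Proof.* We use the variable $s=(a-\zeta)/(1-a\zeta)$, which preserves the disc and exchanges $0$ and $a$. Put $d_j=(w_j-a)/(1-aw_j)$, with positive and negative parts $d_j^\pm$.

If $w_j\ge a$, let the only nonzero entry in row $j$ be

$$M_{jj}=\frac{w_j-s}{1-w_js},$$

read as $1$ if $w_j=1$. This entry equals $w_j$ at $s=0$, equals $d_j$ at $s=a$, and has modulus one on the circle.

If $w_j<a$, put $\lambda_l=d_l^+/\sum_i d_i^-$ and

$$M_{jj}=\frac{w_j}{a}\,\frac{(a-s)(1-as)}{(1-w_js)^2},\qquad M_{jl}=-\lambda_l\,\frac{s\,(1-w_j/a)(1-aw_j)}{(1-w_js)^2}\quad(l\ne j).$$

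By (5), $\sum_l\lambda_l\le1$. For $|s|=1$ we have $|(a-s)(1-as)|=|1-as|^2$ and

$$\frac{w_j}{a}|1-as|^2+\Big(1-\frac{w_j}{a}\Big)(1-aw_j)=1+w_j^2-2w_j\operatorname{Re}s=|1-w_js|^2 .$$

This proves (iii), and (i) follows by putting $s=0$.

At $s=a$, a row $j$ of the second kind has the entry $-\lambda_ld_j^-$ in column $l$. This includes $l=j$, since $\lambda_j=0$. Hence column $l$ sums to $d_l^+-\lambda_l\sum_jd_j^-=0$. If there are no rows of the second kind, (5) forces all $d_j$ to vanish, and (ii) holds as well. □

**Lemma 2.** *Let $a_i$ be admissible for $n_i$ levels, $i=1,\dots,k$. For every $g:\Omega\to\mathbb R$ there are functions $G(\zeta,x)$, $x\in\Omega$, holomorphic in $\zeta=(\zeta_1,\dots,\zeta_k)$ near the closed unit polydisc, such that*

*(i) $G((a_1,\dots,a_k),x)=g(x)$;*

*(ii) $\sum_{x_i\in\Omega_i}G(\zeta,x)=0$ whenever $\zeta_i=0$;*

*(iii) $|G(\zeta,x)|\le\|g\|_q\prod_i(n_i^{1/q}a_i)^{-1}$ whenever $|\zeta_1|=\dots=|\zeta_k|=1$.*

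*Proof.* We use induction on $k$. The cases $k=0$ and $g=0$ are trivial. Let $g_l$, $l\in\Omega_1$, be the sections of $g$, and put

$$w_l=n_1^{1/q}a_1\,\|g_l\|_q/\|g\|_q .$$

Then $\sum_lw_l^q=n_1a_1^q$, so Lemma 1 supplies a matrix $M$.

If $w_l>0$, the function $g_l/w_l$ has $q$-norm $\|g\|_q/(n_1^{1/q}a_1)$; let $G_l$ be the family given for it by the induction hypothesis. If $w_l=0$, let $G_l=0$. With primes denoting the last $k-1$ coordinates, define

$$G(\zeta,(j,x'))=\sum_lM_{jl}(\zeta_1)\,G_l(\zeta',x').$$

Properties (i) and (iii) follow from the corresponding properties of $M$ and the $G_l$. Property (ii) follows from Lemma 1(ii) when $i=1$, and from the induction hypothesis when $i>1$. □

**Proof of Proposition 2.** Take $g$ with $\|g\|_q=1$ and $\sum_xg(x)f(x)=\|f\|_p$, and let $G$ be as in Lemma 2.

For $F\in\mathcal F$, the holomorphic function $\sum_xG(\zeta,x)f_F(x_F)$ vanishes whenever $\zeta_i=0$ for some $i\notin F$. It is therefore the product of $\prod_{i\notin F}\zeta_i$ and a function bounded on the closed polydisc. Put $\rho=\max_{F\in\mathcal F}\prod_{i\notin F}a_i$. It follows that

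$$\Psi(z)=\rho^{-z}\sum_xG\big((a_1^z,\dots,a_k^z),x\big)f(x)$$

is holomorphic and bounded on the closed half-plane $\operatorname{Re}z\ge0$.

On the imaginary axis, Lemma 2(iii) gives

$$|\Psi(z)|\le|\Omega|^{-1/q}\Big(\prod_ia_i^{-1}\Big)\|f\|_1.$$

By the Phragmén–Lindelöf principle, this bound also holds at $z=1$, where $\Psi(1)=\|f\|_p/\rho$. Thus

$$\|f\|_p\le|\Omega|^{-1/q}\Big(\max_{F\in\mathcal F}\prod_{i\in F}a_i^{-1}\Big)\|f\|_1 .$$

Dividing by $|\Omega|^{1/p}$ completes the proof. □

Proposition 3 is proved in the Appendix.

**Proof of Theorem 2.** For the largest permitted $p$, combine Proposition 2 with Proposition 3(a) or (b). Smaller values of $p$ follow by Hölder's inequality. The case of equality is immediate. □

**Proof of Theorem 1.** By (2) and Proposition 1, it suffices to bound $\mathcal M(X,1)$ from below. We bound the fraction $|E|/N$ for any set $E$ that carries at least half of $\|X\beta\|_1$, where $\beta\ne0$.

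We may assume $\ell=1$. Indeed, copying every observation $n$ times changes neither $|E|/N$ nor the share of the norm carried by $E$. The replicate index can then be regarded as one more factor, with $\ell n$ levels, which appears in no $F\in\mathcal F$.

Put $\Delta=|\Omega|/D$. Theorem 2 and Hölder's inequality give

$$\sum_{x\in E}|f(x)|\le(|E|/\Delta)^{1/q}\|f\|_1\qquad\text{for }f\in V(\Delta). \tag{7}$$

Hence $\mathcal M(X,1)\ge2^{-q}\Delta$. Taking $q=(n-2)/(n-3)$ proves (b), and taking $q=3$ proves (c).

For (a), let $n\ge100$ and use (7) with $p=98$. Since $\theta^{97/98}-\theta\le1/(97e)$ for all $\theta\ge0$, we obtain

$$\sum_{x\in S}|g(x)|\le\Big(\frac{|S|}{\Delta'}+\eta\Big)\|g\|_1,\qquad\eta=0.004. \tag{8}$$

This holds for every $\Delta'>0$, every $g\in V(\Delta')$ and every set $S$, on $\Omega$ or on any $\Omega_A$.

Write $\nu(S)=|S|/\Delta$ and $\mu(S)=\sum_{x\in S}|f(x)|$. Suppose, for a contradiction, that

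$$f\in V(\Delta),\qquad\|f\|_1=1,\qquad\nu(E)<\tfrac12\le\mu(E).$$

*Step 1: a thin box contains almost all of $E$ or little of it.* Let $R=\prod_iJ_i$, where for each $i$ either $J_i=\Omega_i$ or $1\le|J_i|\le\delta n_i$, with $\delta\le1/4$. In the second case call $i$ *restricted*, and define

$$(P_ig)(x)=1_{J_i}(x_i)\Big(g(x)-\frac1{n_i-|J_i|}\sum_{j\notin J_i}g(x_1,\dots,x_{i-1},j,x_{i+1},\dots,x_k)\Big).$$

Let $P$ be the product of these commuting operators. It annihilates the indicator of any subtable in which a restricted factor is free. It maps the indicator of any other subtable to a combination of indicators of subtables of the same size contained in $R$. In particular, $Pf\in V(\Delta)$, and $Pf$ vanishes outside $R$.

Moreover, $P$ fixes unit point masses in $R$, and maps those outside $R$ to functions of $1$-norm at most $\kappa=\delta/(1-\delta)$. With $m=\mu(R^c)$, therefore,

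$$\|1_Rf-Pf\|_1\le\kappa m. \tag{9}$$

For $0\le\tau\le1$, the functional $g\mapsto\sum_{E\cap R}|g|-\tau\|g\|_1$ is 1-Lipschitz in the $1$-norm. By (8), it is nonpositive at $Pf$ when $\tau=\nu(E\cap R)+\eta$. Hence

$$\mu(E\cap R)\le(\nu(E\cap R)+\eta)(1-m)+\kappa m .$$

Applying (8) to $f-Pf$ gives

$$\mu(E\setminus R)\le(\nu(E\setminus R)+\eta)(1+\kappa)m. \tag{10}$$

Adding these bounds shows that $\mu(E)$ is at most a convex combination of $\nu(E\cap R)+\eta$ and $\kappa+(\nu(E\setminus R)+\eta)(1+\kappa)$. One of these two numbers is therefore at least $1/2$. Since $(\frac12-\kappa)/(1+\kappa)=\frac12-\frac32\delta$, we conclude that

$$\nu(E\cap R)\ge0.496\qquad\text{or}\qquad\nu(E\cap R)\le\eta+\tfrac32\delta. \tag{11}$$

Call $R$ *major* in the first case; then $\nu(E\setminus R)<\eta$. For a subtable we may take $\delta=0.01$, so that the second bound in (11) is $0.019$.

*Step 2: the smallest major subtable is large.* By (8), $\Omega$ is major. The intersection of two major subtables contains a part of $E$ of $\nu$-measure at least $0.492$, so it is major by (11). Let $R$ now be the smallest major subtable. We claim that

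$$|R|\ge100\Delta. \tag{12}$$

If not, all proper subtables of $R$ have fewer than $\Delta$ points. Then $Pf=c1_R$ for some constant $c$, and $c=0$ unless $|R|\ge\Delta$. By (9) and (10), with $\kappa=1/99$,

$$\begin{aligned}0\le\mu(E)-\mu(E^c)&\le|c|\,(2|E\cap R|-|R|)+\kappa m+4\eta(1+\kappa)m-m\\&\le|c|\,(2|E\cap R|-|R|)-0.9\,m .\end{aligned}$$

As $2|E|<\Delta$, this forces $c=0$ and $m=0$. By (9), $f=0$, a contradiction. This proves (12).

Let $I$ be the set of factors that are free in $R$.

*Step 3: $E$ is spread over the levels of each free factor.* For $i\in I$, let

$$K_i=\{j\in\Omega_i:\ \nu(E\cap\{x_i=j\})>2/n_i\}.$$

For nonempty $J\subseteq K_i$, put $v=\nu(E\cap\{x_i\in J\})$. Then $|J|/n_i\le v/2<1/4$. By (11), either $v\ge0.496$, or $v\le\eta+3v/4$, that is, $v\le0.016$.

No set $\{x_i=j\}$ is major, so adding one level to $J$ increases $v$ by at most $0.019$. Building up $K_i$ one level at a time, we therefore find $\nu(E\cap\{x_i\in K_i\})\le0.016$. By (8),

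$$\mu(E\cap\{x_i\in K_i\})\le0.02. \tag{13}$$

*Step 4: a gap for the imbalance of the sections.* Fix $A\subseteq I$, and choose $u_*\in\Omega_A$ minimizing $\|f_u\|_1$. Put

$$f^A(u,x')=f(u_*,x'),\qquad e_u=\|f_u\|_1-\|f_{u_*}\|_1,\qquad s=s(A)=\sum_ue_u .$$

Then $\|f^A\|_1=1-s$. Also $f^A\in V(\Delta)$, because the map $f\mapsto f^A$ sends the indicator of a subtable either to zero or to the indicator of a subtable containing it.

Let $\rho_u=n_A|E_u|/\Delta$. The average of $\rho_u$ over $u$ is $\nu(E)<1/2$. By (6) and (8),

$$\sum_{E_u}|f_u-f_{u_*}|\le\tau_u\Big(\frac2{n_A}+e_u\Big),\qquad\text{where }\tau_u=\min\Big(1,\frac{\rho_u}{100}+\eta\Big).$$

The average of $\tau_u$ is at most $0.009$. Consequently, for every $S\subseteq E$,

$$\mu(S)\le\sum_S|f^A|+0.018+\sum_{u:\,S_u\ne\emptyset}\tau_ue_u. \tag{14}$$

Call $u$ *heavy* if $\rho_u>20$. Let $H(A)$ be the set of points of $E$ whose $A$-coordinates are heavy, and put

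$$h=\mu(H(A)),\qquad b=\sum_{u\text{ heavy}}e_u.$$

There are at most $n_A/40$ heavy $u$, so

$$0\le b\le s,\qquad h\le b+0.025. \tag{15}$$

Apply (14) to $S=E\setminus H(A)$. Here $\mu(S)\ge\frac12-h$, and $\tau_u\le0.204$ whenever $S_u\ne\emptyset$. By (8), $\nu(H(A))\ge h-\eta$. Another application of (8) then gives $\sum_S|f^A|\le(1-s)(\frac12-h+2\eta)$. We obtain

$$s\,(\tfrac12-h)\le0.026+0.204\,(s-b). \tag{16}$$

Together with (15), this yields $s(0.475-b)-0.204(s-b)\le0.026$. The left side is affine in $b\in[0,s]$, so

$$\min\{0.271\,s,\ s(0.475-s)\}\le0.026 .$$

This is impossible for $0.1\le s\le0.4$.

If $s>0.4$, substitute $b\ge h-0.025$ in (16). This gives

$$h\,(s-0.204)\ge0.296\,s-0.0311>0.296\,(s-0.204).$$

We have shown that, for every $A\subseteq I$,

$$\text{either}\quad s(A)<0.1,\qquad\text{or}\quad s(A)>0.4\ \text{ and }\ \mu(H(A))>0.296. \tag{17}$$

*Step 5: the gap cannot be crossed.* Clearly $s(\emptyset)=0$. For $A=I$, we have $n_I=|R|$, so (12) shows that $\rho_u\ge100$ whenever $E_u\ne\emptyset$. Thus $H(I)=E$, and $s(I)\ge0.475$ by (15). By (17), there are $A\subset I$ and $i\in I\setminus A$ with

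$$s(A)<0.1,\qquad\mu(H(A\cup\{i\}))>0.296 .$$

Let $S$ consist of the points of $H(A\cup\{i\})$ with $x_i\notin K_i$. By (13), $\mu(S)>0.276$.

Fix $j\notin K_i$. The set $E\cap\{x_i=j\}$ has at most $2\Delta/n_i$ points. Each pair $(u,j)$ that is heavy for $A\cup\{i\}$ accounts for more than $20\Delta/(n_An_i)$ of them. Hence at most $n_A/10$ of these pairs are heavy.

It follows that, for each $x'\in\Omega_{A^c}$, at most $n_A/10$ values of $u$ satisfy $(u,x')\in S$. Therefore $\sum_S|f^A|\le0.1$. Now (14), applied with $A$, gives

$$\mu(S)\le0.1+0.018+0.1<0.276 .$$

This contradiction proves $\mathcal M(X,1)\ge N/(2D)$. Since $\mathcal M(X,1)$ is an integer, (a) follows from (2). □

**Proof of Theorem 3.** Part (a) follows from Propositions 2 and 3(c).

*Lower bound in (b).* Note that $2p-1=(q+1)/(q-1)$. Part (a) and Hölder's inequality give

$$2^{-k}\mathcal M(X_{k,d},1)\ge2^{-q}\Big(\frac{q-1}{q+1}\Big)^{qd/2}.$$

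With $q=d^{1/3}$, the right side is $\exp(-d-O(d^{1/3}))$.

*Upper bound in (b).* Let $h_m$ be the Hermite functions, orthonormal in $L_2(\mathbb R,dt)$. Recall that $h_m(t)e^{t^2/2}$ is a polynomial of degree $m$, that $|h_m|\le1$ (Cramér's inequality), and that

$$t\,h_m=\sqrt{(m+1)/2}\;h_{m+1}+\sqrt{m/2}\;h_{m-1}.$$

Fix $0<\gamma<1/4$, and put $j=\lfloor\gamma d\rfloor$, $m=d-2j$ and $T=\sqrt{2(1-4\gamma)d}$. Applying the recurrence $2j$ times and counting the paths that return to $m$ gives

$$\int t^{2j}|h_m|\,dt\ge\int t^{2j}h_m^2\,dt\ge\binom{2j}{j}\Big(\frac{m-j}2\Big)^j\ge\frac{(2(1-3\gamma)d)^j}{2j+1}.$$

By the Cauchy–Schwarz inequality, the interval $[-T,T]$ contributes at most $T^{2j}\sqrt{2T}$ to the first integral. This is a vanishing proportion as $d\to\infty$. So for large $d$, the polynomial $Q(t)=t^{2j}h_m(t)e^{t^2/2}$, of degree $d$, has more than half of its Gaussian $L_1$ norm on $\{|t|>T\}$.

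Take $f(x)=Q(k^{-1/2}\sum_ix_i)$ and $E=\{x:|\sum_ix_i|>T\sqrt k\}$. All moments of $k^{-1/2}\sum_ix_i$ are bounded in $k$. The central limit theorem therefore shows that $E$ carries more than half of $\|f\|_1$ for large $k$. Finally, Hoeffding's inequality gives $2^{-k}|E|\le2e^{-(1-4\gamma)d}$. As $\gamma$ is arbitrary, (b) follows. □

**Proof of Proposition 4.** Let $Z$ be the set of deleted observations, and let $E$ be disjoint from $Z$, with $2|E|+z<N/D$. Duplicate the complete design, and apply Theorem 1(a) to the set formed by both copies of $E$ and one copy of $Z$. For $f=X\beta\ne0$, this gives $2\sum_E|f|+\sum_Z|f|<\|f\|_1$. Equivalently, $\sum_E|f|<\sum_{(E\cup Z)^c}|f|$. □

**Proof of Proposition 5.** Put $f=X(\hat\beta_1-\beta)$. Since $\|\varepsilon-f\|_1\le\|\varepsilon\|_1$, the triangle inequality gives

$$\sum_{E^c}|f|-\sum_E|f|\le2\sum_{E^c}|\varepsilon|.$$

By Theorem 2 and Hölder's inequality, the left side is at least $(1-2\theta^{1/q})\|f\|_1$. □

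## Appendix: proof of Proposition 3

In (a) and (b) we have $\sum_jw_j^q=1$, so $\max_jw_j\le1$. For $v=w^q\in[0,1]$, put $\phi(v)=(w-a)/(1-aw)$. Then

$$\phi'(v)=\frac{1-a^2}{q\,w^{q-1}(1-aw)^2}.$$

Hence $\phi$ is strictly concave where $aw\le(q-1)/(q+1)$, and strictly convex beyond that point. Its tangent at $v=1/m$ is

$$v\mapsto\frac{a(mv-1)}{q(1-a^2)}.$$

This tangent majorizes $\phi$ on $[0,1]$ provided that $1/m$ lies in the concave part and the tangent is at least $\phi(1)=1$ at $v=1$. These two conditions read

$$a^2\le\frac1{2p-1},\qquad(m-1)a+qa^2\ge q. \tag{18}$$

When they hold, summing the tangent inequality over $v_j=w_j^q$ gives (5). For $a=m^{-1/q}$, the derivative of $(m-1)a+qa^2$ in $m$ is

$$\frac am\Big(\frac mp+\frac1q-2a\Big). \tag{19}$$

*Part (a).* We have $a\le(p+2)^{1/p-1}\le2/(p+2)\le1/2$. Since $(p+2)^2\ge8p$, the first condition in (18) holds. Also (19) is positive, so the second condition needs checking only at $m=p+2$.

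For $p=2$ it is an equality. For $p=3,4,5$, its left side exceeds $1.54$, $1.39$, $1.32$, while $q=3/2$, $4/3$, $5/4$, respectively. For $p\ge6$,

$$\log\frac{(p+1)a}{q}\ge\frac{\log(p+2)}p-\frac1{p-1}-\frac1{p+1}\ge\frac1p\Big(\log8-\frac{72}{35}\Big)>0 .$$

*Part (b).* For $m=4$ we have $a^2<1/2$ and $3a+3a^2>3.08$, so (18) holds. As (19) is positive for $m\ge4$, only $m=3$ remains.

Consider a maximum of $\sum_j\phi(v_j)$ on the simplex. At most one coordinate lies beyond the inflection point, since two such coordinates could be moved apart. The remaining coordinates are equal, by strict concavity. Thus, after reordering,

$$w=a\,(1+s,\,1-t,\,1-t),\qquad s\ge0,\quad0\le t\le1,\quad(1+s)^3+2(1-t)^3=3 .$$

At this point, the second inequality in (5) is equivalent to $s(1+\gamma t)\le2t$, where $\gamma=3a^2/(1-a^2)<2.8$. It therefore suffices to show that $s\le s_0=2t/(1+2.8t)$. Expansion gives

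$$(1+s_0)^3+2(1-t)^3-3=\frac{2t^2\,(0.6-2.04t-3.696t^2+42.336t^3-21.952t^4)}{(1+2.8t)^3}.$$

On $[0,1]$, the quartic in the numerator is at least

$$0.6-2.04t-3.7t^2+20t^3=20(t-0.25)^2(t+0.3)+(0.3t^2-0.29t+0.225)>0 .$$

Hence $s\le s_0$.

*Part (c).* Here $c=a^2=(q-1)/(q+1)$. Assume $w_2\le a\le w_1$. For $0\le t\le1$, put

$$w_\pm(t)=a\,\frac{1\pm t}{1\pm ct}.$$

Then $w_\pm(t)<1$ and $(w_\pm-a)/(1-aw_\pm)=\pm at$.

The derivative of $w_+(t)^q+w_-(t)^q$ has the sign of

$$(q-1)\operatorname{artanh}t-(q+1)\operatorname{artanh}(ct).$$

This is nonnegative, because $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at $0$. So $w_+(t)^q+w_-(t)^q\ge2a^q$ for all $t$.

Choose $t$ with $w_-(t)=w_2$. Then $w_1\le w_+(t)$, and (5) follows because $(w-a)/(1-aw)$ is increasing in $w$. □
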